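# On the Solution Selected by the Residual and Penalty Methods in Smooth, Possibly Improper, Problems of Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a convex programming problem with infinitely differentiable functions and possibly conflicting constraints. Its optimal correction is assumed to exist and to have a nonempty bounded solution set. No constraint qualification, growth condition, or analyticity is required. After removal of a linear term given by the Lagrange multipliers, if there are any, the error of the quadratic penalty method in the optimal value obeys a trichotomy. It decreases more slowly than every power of the penalty parameter, or faster than every power, or it is asymptotic to a nonzero multiple of a rational power. In the last case, every limit point of the penalty and residual trajectories is a flattest solution: it minimizes a convex function computed from finitely many derivatives of the data. The same power gives the amount of Tikhonov regularization at which the limit passes to the normal solution. Examples show that the flattest solution can differ from the normal one, contrary to a published assertion. They also show that the trajectory can diverge in the other two cases, and when the flattest solution is not unique.

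**Keywords:** convex programming, improper problem, optimal correction, residual method, penalty trajectory, regularized Lagrange function, flattest solution.

## INTRODUCTION

In [1], Skarin combined the residual method with a regularized Lagrange function in order to correct improper problems [2] of convex programming (CP). His estimates rely on Kuhn–Tucker conditions, and he identifies the limit of the method with the solution of least norm, called the normal solution. We ask which solution these methods actually select, and what happens when there are no multipliers.

Let $f_0,\dots,f_m$ be convex functions on $\mathbb R^n$, let $f=[f_1,\dots,f_m]$, and take the problem

$$\min\{f_0(x): f(x)\le 0\}.\tag{1}$$

Suppose that $\|f^+(x)\|$ attains its minimum. The vector $\bar\xi=f^+(x)$ is the same at all minimizers, and the *optimal correction* of (1) is

$$\min\{f_0(x): f(x)\le\bar\xi\}.\tag{2}$$

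For consistent constraints, (2) is (1). Denote the optimal value of (2) by $\bar f$ and its solution set by $S$. Our standing assumption is the following.

**(A)** The vector $\bar\xi$ exists, and $S$ is nonempty and bounded.

The residual method of [1, Section 4] prescribes a target $\delta<\bar f$ and takes the point $\tilde x_\delta$ of least norm in

$$Z_\delta=\operatorname{Argmin}\{\|f^+(x)\|: f_0(x)\le\delta\}.\tag{3}$$

The value of $f^+$ on $Z_\delta$ is denoted by $\bar\xi_\delta$. The quadratic penalty method minimizes

$$\Phi_\beta(x)=f_0(x)-\bar f+\frac{\|f^+(x)\|^2-\|\bar\xi\|^2}{4\beta},\qquad\beta>0.\tag{4}$$

We have subtracted constants so that $\Phi_\beta=0$ on $S$. Thus $p(\beta)=\inf\Phi_\beta\le0$ is the error in the optimal value. For $\sigma=[\alpha,\beta]$, let $x^\sigma$ be a minimizer of $\Phi_\beta(x)+\alpha\|x\|^2$. If $\alpha>0$, it is the primal component of the saddle point of the regularized Lagrange function [1, Section 3].

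Under (A), all these points approach the set $S$; see [3] for results of this kind for augmented Lagrangians. The choice of a point within $S$ is more delicate. Convergence and selection theorems for wide classes of penalties are known for linear programs [4] and for tubular functions [5], which include convex functions analytic on the whole space. Perturbations of problems with multiple solutions have been analyzed to second order under a constraint qualification and second-order growth conditions [6, 7]. For general smooth convex functions, central paths and other standard trajectories can diverge [8, 9]. Finally, [1, Corollary 5] asserts that, for a solvable problem with a bounded level set, $\tilde x_\delta$ tends to the normal solution as $\delta\uparrow\bar f$.

We show that this assertion is false and find the principle that replaces it. Assume (A) and infinite differentiability near $S$. Apart from two extreme cases, which can be recognized from $p$ itself,

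$$p(\beta)=-\omega\beta+\beta^q\min_S\kappa+o(\beta^q).$$

Here $\omega$ is determined by the multipliers, $q>0$ is rational, and $\kappa$ is a convex function without zeros that measures the curvature of the problem at its solutions. The limit points of the residual and penalty methods minimize $\kappa$. If $\alpha/\beta^q\to\tau\in(0,\infty)$, then $x^\sigma$ converges to the minimizer of $\kappa(x)+\tau\|x\|^2$ on $S$.

For semialgebraic data, a rational power law follows from Puiseux's theorem. Our point is that convexity and smoothness already force the trichotomy. The main tool is a two-sided comparison of a smooth convex function with a convex polynomial. It extends the normal form of Schulz [10] to functions that are flat to infinite order in some directions. The passage from an expansion of $\Phi_\beta$ to a selection rule follows the rescaling scheme of Attouch [11].

We first relate problems (3) and (4). Then we construct a polynomial model of the problem and prove the trichotomy and the selection theorem. Consistent constraints are treated separately, with an explicit formula that needs only Lipschitz second derivatives. The closing examples show that convergence can fail in each situation that our theorems leave undecided for the unregularized methods.

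## 1. THE RESIDUAL METHOD AND THE PENALTY FUNCTION

In this section the functions are twice continuously differentiable near $S$. The letters $c$ and $C$ denote positive constants, and $O(t^\infty)$ means $O(t^N)$ for every $N$.

Put

$$I=\{i\ge1: f_i\equiv\bar\xi_i\text{ on }S\},\qquad J=I\cup\{0\}.$$

For $i\notin J$, we have $\bar\xi_i=0$, and $f_i<0$ on the relative interior $\operatorname{ri}S$. For $i\in J$, the function $f_i$ is constant on $S$, so its tangent plane at one point of $S$ supports it at all points of $S$. Hence $a_i=\nabla f_i(x)$ does not depend on $x\in S$. Since these points minimize $\|f^+\|^2$,

$$\sum_{i\in I}\bar\xi_ia_i=0.\tag{5}$$

Define

$$\Lambda=\Big\{\lambda\in\mathbb R^I: a_0+\sum_{i\in I}\lambda_ia_i=0,\ \ \lambda_i\ge0\text{ whenever }\bar\xi_i=0\Big\}.$$

Problem (2) has Kuhn–Tucker multipliers if and only if $\Lambda\ne\varnothing$. Indeed, its multipliers vanish outside $I$, and adding a large multiple of $\bar\xi$ makes any $\lambda\in\Lambda$ nonnegative. If $\Lambda\neq\varnothing$, let $\lambda^*$ be its element of least norm and put $\omega=\|\lambda^*\|^2$. Otherwise put $\omega=0$.

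For $x\in S$, small $h$, and $\beta\le1$, we have $\Phi_\beta(x+h)\le(a_0,h)+C\|h\|^2/\beta$. Therefore,

$$a_0\ne0\quad\Longrightarrow\quad p(\beta)\le-c\beta\ \text{ for small }\beta.\tag{6}$$

The condition $a_0\neq0$ means that $\inf f_0<\bar f$.

**Lemma 1.** *Assume* (A).

(a) *If $\beta_k\to0$ and $\limsup\Phi_{\beta_k}(x_k)\le0$, then $\operatorname{dist}(x_k,S)\to0$. In particular, $\Phi_\beta$ attains its minimum for small $\beta$.*

(b) *For small $\beta$, the functions $f_0$ and $f^+$ are constant on $\operatorname{Argmin}\Phi_\beta$, and their values depend continuously on $\beta$.*

(c) *If $a_0\ne0$, then $Z_\delta=\operatorname{Argmin}\Phi_{\beta(\delta)}$ for all $\delta<\bar f$ close to $\bar f$, where $\beta(\delta)\to0$ as $\delta\uparrow\bar f$.*

**Proof.** (a) Suppose that $\operatorname{dist}(x_k,S)\ge r>0$ along a subsequence. Move $x_k$ toward a fixed point of $S$ until this distance equals $r$. By convexity, the hypothesis is preserved. The new sequence is bounded, and by (4) any limit point $z$ satisfies $f_0(z)\le\bar f$ and $\|f^+(z)\|=\|\bar\xi\|$. Thus $z\in S$, a contradiction.

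(b) Each convex summand of $\Phi_\beta$ is affine on $\operatorname{Argmin}\Phi_\beta$. A nonnegative convex function with an affine square is constant. Hence all $f_i^+$, and then $f_0$, are constant on this set. Continuity follows because the minimizers stay in a compact set and their limits are minimizers.

(c) Let $x_\beta$ minimize $\Phi_\beta$, and put $\delta(\beta)=f_0(x_\beta)$. If $f_0(z)\le\delta(\beta)$, then $\|f^+(z)\|\ge\|f^+(x_\beta)\|$, with equality only if $z$ also minimizes $\Phi_\beta$. Together with (b), this gives $Z_{\delta(\beta)}=\operatorname{Argmin}\Phi_\beta$. The function $\delta(\beta)$ is continuous, is less than $\bar f$ by (6), and tends to $\bar f$ by (a). The intermediate value theorem completes the proof.

The argument for [1, Corollary 5] tacitly assumes that every solution is a limit of points of $Z_\delta$. This is true for analytic functions. The next lemma is a form of the known stability of analytic convex inequalities [12]; we shall apply it to polynomials.

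**Lemma 2.** *Let all $f_i$ be convex and real analytic on $\mathbb R^n$, let $\bar\xi$ exist, and let $x\in S$, where $S$ may be unbounded. Then $\Phi_\beta$ attains its minimum for small $\beta$, and $\operatorname{dist}(x,\operatorname{Argmin}\Phi_\beta)\to0$ as $\beta\to0$.*

**Proof.** Let $z_\beta$ minimize $\Phi_\beta$ on the unit ball centered at $x$. Since $\Phi_\beta(z_\beta)\le0$, the limit points of $z_\beta$ lie in $S$. Hence $z_\beta\in S+d_\beta$ with $d_\beta\to0$.

For $i\in J$, analyticity makes $f_i$ constant on the affine hull of $S$. A finite convex function that is constant on a line is invariant under translations along that line [13, Section 8]. So, for any $x'\in\operatorname{ri}S$, we have $f_i(x'+d_\beta)=f_i(z_\beta)$ for $i\in J$. For $i\notin J$ and small $\beta$, we have $f_i(x'+d_\beta)<0$.

Thus $\Phi_\beta(x'+d_\beta)\le\Phi_\beta(z_\beta)$. If $\|x'-x\|<1$, then $x'+d_\beta$ is eventually interior to the ball and is therefore a global minimizer. Since $x'$ can be arbitrarily close to $x$, the lemma follows.

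## 2. THE PRINCIPAL PART OF A SMOOTH CONVEX FUNCTION

Let $g$ be convex and infinitely differentiable near $x$, and put

$$D(h)=g(x+h)-g(x)-(\nabla g(x),h)\ge0.$$

Let $V_k$ be the set of $h$ for which the derivatives of $t\mapsto D(th)$ up to order $k$ vanish at $t=0$. The inequality $0\le 2D(t(h+h'))\le D(2th)+D(2th')$ shows that $\mathbb R^n=V_1\supset V_2\supset\cdots$ are linear subspaces. Put

$$V_\infty=\bigcap_kV_k,\qquad W_k=V_{k-1}\cap V_k^\perp,\qquad Y=V_\infty^\perp=\bigoplus_{k\ge2}W_k.$$

Write $h=y+u$ with $y\in Y$ and $u\in V_\infty$. Choose an orthonormal basis $e_j\in W_{k_j}$ of $Y$, with coordinates $y_j$. Give the monomial $\prod y_j^{\nu_j}$ the *weight* $\sum\nu_j/k_j$, and put $\rho(y)=\sum|y_j|^{k_j}$. All weights are multiples of $1/M$, where $M$ is the least common multiple of the $k_j$.

For a smooth function $G$ on $Y$ and $\gamma>0$,

$$G=O(\rho^\gamma)\text{ near }0\iff\text{the Taylor series of }G\text{ has no monomial of weight less than }\gamma.\tag{7}$$

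The forward implication follows by substituting $y_j=t^{M/k_j}z_j$ and expanding in $t$. The converse follows from Taylor's formula, since a monomial of weight $\gamma'$ is bounded by $\rho^{\gamma'}$ and $\|y\|\le C\rho^{1/M}$ near zero.

The *principal part* $P$ of $g$ at $x$ is the sum of the terms of weight 1 in the Taylor series of $D|_Y$, extended by $P(y+u)=P(y)$. If $Y=\{0\}$, then $P=0$. For $V_\infty=\{0\}$, this is the construction of Schulz [10]. The essential addition below is that the lower bound in (9) has no remainder, even when $V_\infty\neq\{0\}$.

**Theorem 1.** *Let $g$ be convex and infinitely differentiable near $x$. Its principal part $P$ is convex, and $c\rho(y)\le P(h)\le C\rho(y)$. There is $\varepsilon>0$ such that*

$$P(\theta h)\le\theta^{1+\varepsilon}P(h)\qquad(h\in\mathbb R^n,\ 0<\theta\le1).\tag{8}$$

*For every $\eta>0$ and every $N$, all sufficiently small $h$ satisfy*

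$$(1-\eta)P(h)\le D(h)\le(1+\eta)P(h)+\|h\|^N.\tag{9}$$

**Proof.** Jensen's inequality, applied in bases of $Y$ and $V_\infty$, gives

$$D(y)=O(\rho(y)),\qquad D(u)=O(\|u\|^\infty).$$

This settles the case $Y=\{0\}$, so assume $Y\ne\{0\}$. By (7), $D(y)=P(y)+O(\rho^{1+1/M})$. Let $T_t$ multiply $W_k$ by $t^{1/k}$. Then $P(y)=\lim_{t\downarrow0}D(T_ty)/t$. Hence $P$ is convex and nonnegative, and $P(T_ty)=tP(y)$.

The zero set of $P$ in $Y$ is convex and contains the origin. As $P$ is a polynomial, this set is a subspace. It is invariant under $T_t$, so, if it is nonzero, it contains an eigenvector $y\in W_k\setminus\{0\}$. For such a vector, however, $P(y)=\lim_{t\downarrow0}D(ty)/t^k\ne0$. Thus $P>0$ on the compact set $\{\rho=1\}$. This gives $c\rho\le P\le C\rho$ and

$$D(y)=(1+o(1))P(y).\tag{10}$$

For $y\ne0$, the polynomial $t\mapsto P(ty)$ is convex and nonzero, and it has no constant or linear term. It is therefore strictly convex, so $(\nabla P(y),y)/P(y)>1$. This ratio is invariant under $T_t$. By compactness, it is at least $1+\varepsilon$, and integration along rays gives (8).

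To prove the lower bound in (9), fix $e\in V_\infty$ and put $G(y)=(\nabla D(y),e)$. For $t=\rho(y)^{1/(2M)}$, convexity and $D\ge0$ give

$$t|G(y)|\le\max_\pm D(y\pm te)\le\tfrac12D(2y)+\tfrac12\max_\pm D(\pm2te)\le C\rho(y).$$

So $G=O(\rho^{1-1/(2M)})$. No weight lies in the interval $[1-1/(2M),1)$, and (7) improves this estimate to $G=O(\rho)$. Let $e$ run over a basis of $V_\infty$. We obtain

$$D(y+u)\ge D(y)+(\nabla D(y),u)\ge D(y)-C\|u\|\rho(y)=(1-o(1))P(h).$$

For the upper bound, use

$$D(y+u)\le\theta D(y/\theta)+(1-\theta)D\big(u/(1-\theta)\big),\qquad \tfrac12\le\theta<1.$$

Each monomial of $P$ is bounded by $\rho$, so $|\theta P(y/\theta)-P(y)|\le C(1-\theta)P(y)$. Fix $\theta$ close to 1 and apply (10) to the first term. The second term is $O(\|u\|^\infty)$. This proves the theorem.

We return to the CP problem. For $i\in J$, let $P_{i,x}$ be the principal part of $f_i$ at $x\in S$.

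**Lemma 3.** *Let the functions be infinitely differentiable near $S$. For any $x,x'\in S$, there is $s\ge1$ such that $s^{-1}P_{i,x}\le P_{i,x'}\le sP_{i,x}$ for all $i\in J$. One can take $s\to1$ as $x'\to x$.*

**Proof.** Fix $i$. Subtracting from $f_i$ its common tangent plane on $S$ gives a convex function $d\ge0$ that vanishes on $S$.

Let $z\in\operatorname{ri}S$ and $z'\in S$. Then $z=\theta z'+(1-\theta)z''$ for some $z''\in S$ and $\theta\in(0,1]$. Hence $d(z+\theta h)\le\theta d(z'+h)$, and so $V_k(z')\subset V_k(z)$. In particular, $V_k$ is constant on $\operatorname{ri}S$. The reverse inclusion now follows from the continuity of the derivatives of $d$.

Thus the coordinates and weights can be chosen independently of the point of $S$, and the coefficients of $P_{i,x}$ are continuous in $x$. Each $P_{i,x}$ is comparable with the same function $\rho$, and $|P_{i,x'}-P_{i,x}|\le o(1)\rho$ as $x'\to x$. This proves the lemma.

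## 3. A POLYNOMIAL MODEL OF A CP PROBLEM

For $x\in S$, define the *model* at $x$ as the convex polynomial problem

$$\min\big\{\bar f+(a_0,h)+P_{0,x}(h):\ \bar\xi_i+(a_i,h)+P_{i,x}(h)\le0,\ i\in I\big\}.\tag{11}$$

By (5), the point $h=0$ minimizes its residual, so its optimal correction vector is $(\bar\xi_i)_{i\in I}$. Call the model *adequate* if $h=0$ solves the corrected model. Let $p_x(\beta)$ be the infimum of the function (4) written for (11). It depends on finitely many derivatives of the data at $x$.

**Theorem 2.** *Assume* (A), *and let $f_0,\dots,f_m$ be infinitely differentiable near $S$. Then exactly one of the following cases occurs.*

(i) *No model is adequate, and $|p(\beta)|/\beta^\gamma\to\infty$ as $\beta\to0$ for every $\gamma>0$.*

(ii) *There are a rational number $q>0$ and a continuous convex function $\kappa:S\to\mathbb R\setminus\{0\}$ such that*

$$p_x(\beta)=-\omega\beta+\kappa(x)\beta^q+o(\beta^q)\qquad(x\in S),\tag{12}$$

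$$p(\beta)=-\omega\beta+\beta^q\min_S\kappa+o(\beta^q).\tag{13}$$

*Here $q\le1$ and $\kappa<0$ if $\Lambda=\varnothing$, while $q\ge1$ and $\kappa>0$ if $\Lambda\ne\varnothing$. For every $x\in S$, the functions $E_\beta=(\Phi_\beta+\omega\beta)/\beta^q$ have the following properties:*

- (E1) *if $\beta_k\to0$ and $z_k\to x$, then $\liminf E_{\beta_k}(z_k)\ge\kappa(x)$;*
- (E2) *there are points $z_\beta\to x$ with $E_\beta(z_\beta)\to\kappa(x)$.*

(iii) *The set $\Lambda$ is nonempty, and $p(\beta)=-\omega\beta+O(\beta^\infty)$.*

**Proof.** The three behaviors of $p$ exclude one another. We show that one of the cases occurs.

*Step 1. Comparison of models.* Fix $x\in S$ and multiply all principal parts in (11) by $s>0$. Put

$$w_i(h,s)=(a_i,h)+sP_{i,x}(h)\quad(i\in J),\qquad
\Gamma_\beta(w)=w_0+\frac1{4\beta}\sum_{i\in I}\Big(\big[(\bar\xi_i+w_i)^+\big]^2-\bar\xi_i^2\Big).$$

The penalty function of the modified model is $\Gamma_\beta(w(h,s))$. The function $\Gamma_\beta$ is convex and nondecreasing in each argument, and $\Gamma_\beta(0)=0$.

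Take $\varepsilon$ so that (8) holds for all $P_{i,x}$. For $s\le s'$ and $\theta=(s/s')^{1/\varepsilon}$, we have, componentwise,

$$w(h,s)\le w(h,s'),\qquad w(\theta h,s')\le\theta\,w(h,s).\tag{14}$$

The model is inadequate exactly when some $h$ satisfies $w_0(h,s)<0$ and $w_i(h,s)\le0$ for all $i\in I$. By (14) and Lemma 3, this property depends neither on $s$ nor on $x$.

*Step 2. Inadequate models.* Take such an $h$ for $s=2$ and $x\in\operatorname{ri}S$. By convexity, $w(th,2)\le t\,w(h,2)$ for $0\le t\le1$. The constraints outside $I$ are inactive near $x$. Hence (9) gives, as $t\downarrow0$,

$$f_0(x+th)\le\bar f-ct,\qquad\|f^+(x+th)\|^2\le\|\bar\xi\|^2+O(t^\infty).\tag{15}$$

With $t=\beta^{\gamma/2}$, we get $p(\beta)\le-\tfrac12c\beta^{\gamma/2}$ for small $\beta$. This is case (i).

*Step 3. Adequate models.* By Lemma 2, the function $\Gamma_\beta(w(\cdot,s))$ has minimizers for small $\beta$, and its minimizer $h_\beta$ of least norm tends to zero. Put

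$$e_x(\beta,s)=\Gamma_\beta(w(h_\beta,s))+\omega\beta.$$

For fixed $x$ and $s$, both $\|h_\beta\|$ and $e_x(\beta,s)$ are semialgebraic in $\beta$ by the Tarski–Seidenberg theorem. A semialgebraic function of one variable either vanishes for all small $\beta>0$ or is asymptotic to a nonzero multiple of a rational power of $\beta$ [14]. In particular,

$$\|h_\beta\|=O(\beta^\gamma)\quad\text{for some }\gamma>0.\tag{16}$$

Also $e_x(\beta,s)\to0$, because $w_0(h_\beta,s)\le\Gamma_\beta(w(h_\beta,s))\le0$. Thus either $e_x(\beta,s)$ vanishes for small $\beta$, or

$$e_x(\beta,s)\sim\kappa(x,s)\beta^q,\qquad \kappa(x,s)\ne0,\quad q>0.$$

We claim that the alternative and the exponent do not depend on $s$, and that $\kappa(x,s)$ is continuous in $s$. Let $s$, $s'$, and $\theta$ be as in (14).

First let $\Lambda=\varnothing$. Then $\omega=0$ and $a_0\ne0$. From (14) and the inequality $\Gamma_\beta(\theta w)\le\theta\Gamma_\beta(w)$,

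$$e_x(\beta,s)\le e_x(\beta,s')\le\theta\,e_x(\beta,s).$$

Moreover, $e_x(\beta,s)\le-c\beta$ by (6) applied to the model. This proves the claim, with $q\le1$ and $\kappa<0$.

Now let $\Lambda\ne\varnothing$, and put $\mu_i=\lambda_i^*+\bar\xi_i/(2\beta)$. For small $\beta$, we have $\mu_i\ge\bar\xi_i/(4\beta)\ge0$. The inequality $(t^+)^2/(4\beta)\ge\mu_it-\beta\mu_i^2$ yields

$$\Gamma_\beta(w)+\omega\beta\ge w_0+\sum_{i\in I}\mu_iw_i,\qquad\text{where}\quad a_0+\sum_{i\in I}\mu_ia_i=0.\tag{17}$$

Take $w=w(h_\beta,s)$ and put $B=\sum_I\bar\xi_iw_i$. By (5), $B=s\sum_I\bar\xi_iP_{i,x}(h_\beta)$. So (17) gives

$$e_x(\beta,s)\ge s\sum_{i\in I}\mu_iP_{i,x}(h_\beta)\ge\frac{B}{4\beta}\ge0.$$

Since $w\to0$, we have $\bar\xi_i+w_i>0$ for small $\beta$ whenever $\bar\xi_i>0$. Expanding the squares gives

$$\Gamma_{\theta\beta}(\theta w)=\theta\,\Gamma_\beta(w)+(1-\theta)\frac{B}{2\beta}.$$

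Combining these relations with (14), we find that, for small $\beta$,

$$0\le e_x(\beta,s)\le e_x(\beta,s'),\qquad e_x(\theta\beta,s')\le(2-\theta)\,e_x(\beta,s).$$

Hence the two functions either vanish together or have the same exponent. In the latter case,

$$0<\kappa(x,s)\le\kappa(x,s')\le(2-\theta)\theta^{-q}\kappa(x,s),$$

and $q\ge1$ because $e_x\le\omega\beta$. The claim is proved.

Lemma 3 gives $e_x(\beta,1/s)\le e_{x'}(\beta,1)\le e_x(\beta,s)$. Therefore the alternative and the exponent do not depend on $x$ either. In the nonvanishing case, $\kappa(x)=\kappa(x,1)$ is continuous on $S$ and satisfies (12).

*Step 4. Return to the original problem.* Let $x\in S$ and $s<1$. By the lower bound in (9), there is a neighborhood of $x$, independent of $\beta$, in which

$$\Phi_\beta(z)+\omega\beta\ge\Gamma_\beta(w(z-x,s))+\omega\beta\ge e_x(\beta,s).\tag{18}$$

Let $x\in\operatorname{ri}S$ and $s>1$. The constraints outside $I$ are inactive near $x$, so the upper bound in (9) and (16) give

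$$\Phi_\beta(x+h_\beta)+\omega\beta\le e_x(\beta,s)+O(\beta^\infty).\tag{19}$$

Suppose that the functions $e_x$ vanish for small $\beta$. Then $\Lambda\neq\varnothing$. Applying (17) with $w_i=f_i(z)-f_i(x)\ge(a_i,z-x)$ gives $p(\beta)\ge-\omega\beta$. Together with (19), this is case (iii).

Otherwise, (18) with $s\uparrow1$ gives (E1). In (19), let $s\downarrow1$ and let the points of $\operatorname{ri}S$ tend to a given point of $S$. A diagonal choice, together with (E1), gives (E2).

The remaining statements follow from (E1) and (E2) alone. Apply (E1) to a convex combination of two families supplied by (E2). Since $E_\beta$ is convex, so is $\kappa$. Next, (E2) gives $\limsup\min E_\beta\le\min_S\kappa$, while Lemma 1(a) and (E1) give $\liminf\min E_\beta\ge\min_S\kappa$. This is (13), and the proof is complete.

**Remark.** No finite order of smoothness suffices for Theorem 2. For the problem $\min\{-y+|y|^r:y\le0\}$ with any irrational $r>2$, one has $p(\beta)+\beta\sim(2\beta)^r$.

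## 4. THE REGULARIZED LAGRANGE FUNCTION AND THE CHOICE OF A SOLUTION

In case (ii), the inequalities $P_{i,x}\le P_{i,x'}$ for all $i\in J$ imply $\kappa(x)\le\kappa(x')$. We therefore call the minimizers of $\kappa$ on $S$ the *flattest solutions*. Let $\bar x_0$ be the normal solution of (2).

**Theorem 3.** *Under the conditions of Theorem 2, let $\sigma=[\alpha,\beta]\to0$ with $\alpha\ge0$ and $\beta>0$. In case* (ii), *the following statements hold.*

(a) *If $\alpha/\beta^q\to0$, in particular if $\alpha=0$, then every limit point of $x^\sigma$ is a flattest solution.*

(b) *If $\alpha/\beta^q\to\tau\in(0,\infty)$, then $x^\sigma\to\arg\min_{x\in S}\{\kappa(x)+\tau\|x\|^2\}$.*

(c) *If $\alpha/\beta^q\to\infty$, then $x^\sigma\to\bar x_0$.*

*In case* (iii), *$x^\sigma\to\bar x_0$ whenever $\alpha\ge\beta^N$ for some fixed $N$.*

**Proof.** Since $\Phi_\beta(x^\sigma)\le\alpha\|\bar x_0\|^2$, Lemma 1(a) shows that $x^\sigma$ approaches $S$. Let $\hat x\in S$ be a limit point.

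Suppose that $\alpha/\beta^q\to\tau<\infty$. For $x\in S$, take $z_\beta$ from (E2). Then

$$E_\beta(x^\sigma)+\frac{\alpha}{\beta^q}\|x^\sigma\|^2\le E_\beta(z_\beta)+\frac\alpha{\beta^q}\|z_\beta\|^2.$$

By (E1), $\kappa(\hat x)+\tau\|\hat x\|^2\le\kappa(x)+\tau\|x\|^2$. This proves (a). It also proves (b), because the minimizer is unique for $\tau>0$.

In the two remaining situations, take $x\in\operatorname{ri}S$. There are points $z_\beta\to x$ with $\Phi_\beta(z_\beta)-p(\beta)=o(\alpha)$. They come from (E2) and (13) in case (ii), and from (19) in case (iii). Hence

$$\|x^\sigma\|^2\le\|z_\beta\|^2+\frac{\Phi_\beta(z_\beta)-p(\beta)}{\alpha}\to\|x\|^2.$$

Since $\operatorname{ri}S$ is dense in $S$, we get $\hat x=\bar x_0$. This proves the theorem.

**Corollary 1.** *In case* (ii), *every limit point of any family $z_\delta\in Z_\delta$ as $\delta\uparrow\bar f$ is a flattest solution. If the flattest solution is unique, then $\tilde x_\delta$ converges to it.*

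Indeed, $a_0=0$ would give $p\equiv0$ and $\omega=0$, which is case (iii). So Lemma 1(c) and Theorem 3(a) apply.

**Corollary 2.** *Under the conditions of Theorem 2, let $\inf f_0<\bar f$. As $\delta\uparrow\bar f$, the excess residual $\|\bar\xi_\delta\|^2-\|\bar\xi\|^2$ is either $O((\bar f-\delta)^\infty)$ or asymptotic to $C(\bar f-\delta)^\nu$ with $C>0$ and rational $\nu\ge2$.*

**Proof.** In case (i), use (15). In the other cases, Theorem 2 and (6) give $p(\beta)\sim-b\beta^r$ with $b>0$ and rational $r\in(0,1]$.

As a function of $1/(4\beta)$, the value $p$ is concave, and the excess residual $R$ at a minimizer of $\Phi_\beta$ is a supergradient. Bounding $R$ by difference quotients on both sides gives $R\sim4br\beta^{r+1}$. Then $\bar f-\delta=-p+R/(4\beta)\sim b(1+r)\beta^r$. The corollary follows with $\nu=1+1/r$.

## 5. A CP PROBLEM WITH CONSISTENT CONSTRAINTS

Let $\bar\xi=0$ and $\Lambda\ne\varnothing$. Put

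$$H(x)=\nabla^2f_0(x)+\sum_{i\in I}\lambda_i^*\nabla^2f_i(x),$$

$$K=\{h:(a_i,h)=2\lambda_i^*\text{ if }\lambda_i^*>0;\ \ (a_i,h)\le0\text{ for the other }i\in I\}.$$

The optimality conditions for the least-norm element $\lambda^*$ state precisely that $K\ne\varnothing$. Define

$$\kappa_2(x)=\min_{h\in K}\tfrac12(H(x)h,h),\qquad x\in S.\tag{20}$$

Auxiliary quadratic programs of this kind are familiar in perturbation theory [6, 7]. Here no growth condition is needed. Lipschitz second derivatives play a related role in Kiselman's study of shadows of convex bodies [15].

**Theorem 4.** *Assume* (A), *$\bar\xi=0$, and $\Lambda\ne\varnothing$. Let the second derivatives of all $f_i$ be Lipschitz near $S$. Then* (E1), (E2), (13), *and statements* (a)–(c) *of Theorem 3 hold with $q=2$ and $\kappa=\kappa_2$, which may now vanish.*

**Proof.** Let $x\in\operatorname{ri}S$ and $h\in K$. Then $(a_0,h)=-2\omega$, and Taylor's formula gives

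$$\Phi_\beta(x+\beta h)=-\omega\beta+\tfrac12\beta^2(H(x)h,h)+o(\beta^2).$$

The function $\kappa_2$ is upper semicontinuous, being an infimum of continuous functions. So (E2) will follow by a diagonal choice once (E1) is proved.

Fix $x\in S$ and $\eta\in(0,1)$. Let $D_i$ be the function $D$ of Section 2 for $f_i$, and let $H_i=\nabla^2f_i(x)$. Write $h=y+u$ with $u\in\ker H_i$ and $y\perp\ker H_i$. Since $\nabla D_i(y)=H_iy+O(\|y\|^2)$, all small $h$ satisfy

$$D_i(h)\ge D_i(y)+(\nabla D_i(y),u)\ge\tfrac12(H_iy,y)-C\|h\|\,\|y\|^2\ge\tfrac{1-\eta}2(H_ih,h).$$

Write $H=H(x)$. Let $\bar h$ solve (20), with multipliers $\nu_i$. Then $H\bar h+\sum\nu_ia_i=0$, and $\nu_i\ge0$ and $\nu_i(a_i,\bar h)=0$ whenever $\lambda_i^*=0$. It follows that $(\nu,\lambda^*)=-\kappa_2(x)$.

For small $\beta$, the vector $\mu=\lambda^*+\beta\nu$ satisfies $\mu\ge(1-\eta)\lambda^*\ge0$. Therefore, for small $h$,

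$$\begin{aligned}\Phi_\beta(x+h)+\omega\beta&\ge f_0(x+h)-\bar f+\sum_{i\in I}\mu_if_i(x+h)-\beta\|\mu\|^2+\omega\beta\\
&\ge\tfrac{(1-\eta)^2}{2}(Hh,h)-\beta(H\bar h,h)+2\beta^2\kappa_2(x)-\beta^3\|\nu\|^2\\
&\ge\beta^2\kappa_2(x)\big(2-(1-\eta)^{-2}\big)-\beta^3\|\nu\|^2.\end{aligned}$$

Letting $\eta\to0$ gives (E1). The other conclusions were derived above from (E1), (E2), and Lemma 1 alone. This proves the theorem.

If the data are infinitely differentiable and $\kappa_2\not\equiv0$, comparison with Theorem 2 shows that case (ii) occurs with $q=2$ and $\kappa=\kappa_2$.

## 6. EXAMPLES

**Example 1 (the solution of largest norm is selected).** Let $\psi$ be a smooth, convex, nondecreasing function on $[0,\infty)$ that is constant near zero and satisfies $\psi(r)=r$ for $r\ge1/2$. In the plane, take

$$\min\big\{\psi\big(\sqrt{v^2+y^2}\big)-v-y:\ \ y\le0,\ \ 1-v\le0,\ \ v-2\le0\big\}.$$

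All the functions are convex and infinitely differentiable. Their common level sets are bounded, and Slater's condition holds. Here $S=[1,2]\times\{0\}$, $\lambda^*=1$, and $\kappa_2(v,0)=2/v$.

By Corollary 1, $\tilde x_\delta\to(2,0)$, whereas the normal solution is $(1,0)$. This disproves [1, Corollary 5]. The multiplier hypothesis of [1, Theorem 5] also holds: at $\tilde x_\delta$ we have $y>0$ and $v>2$, so the three gradients active in the corrected residual problem positively span the plane.

For $\alpha=\tau\beta^2$ with $1/8\le\tau\le1$, Theorem 3 gives $x^\sigma\to(\tau^{-1/3},0)$. Thus every solution is the limit for a suitable $\tau$.

**Example 2 (conflicting constraints without multipliers).** Let $Q\subset\mathbb R^{n-1}$ be a polytope with nonempty interior, given by its facet inequalities. Let $\varphi$ be smooth, positive, and concave near $Q$, and let $d\ge2$ be even. Take

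$$\min\big\{-y:\ \ 1+y^d/\varphi(v)^{d-1}\le0,\ \ v\in Q\big\}.$$

The first constraint function is convex near $Q\times\{0\}$, and we extend it convexly to $\mathbb R^n$. Then $\bar\xi=(1,0,\dots,0)$, $S=Q\times\{0\}$, and $\Lambda=\varnothing$.

To leading order, the penalty function of the model is $-y+y^d/(2\beta\varphi(v)^{d-1})$. Minimizing it gives

$$q=\frac1{d-1},\qquad\kappa(v,0)=-\Big(1-\frac1d\Big)\Big(\frac2d\Big)^{1/(d-1)}\varphi(v).$$

The flattest solutions are the maximizers of $\varphi$. Hence any smooth positive concave function can be the selection criterion. For $d\ge4$, all Hessians vanish on $S$, so second derivatives do not detect the selection. In that case the rule $\beta=o(\alpha)$ of [1] no longer guarantees the normal solution.

**Example 3 (divergence).** Put $\chi(t)=\int_0^{t^+}e^{-1/r}\,dr$ and $y_k=4^{-k}$ for $k\ge1$. Choose $c_k>0$ with $\sum_{j>k}c_j<c_k\chi'(y_k/2)$. Every derivative of $\chi$ of positive order is bounded, so

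$$\Omega(v,y)=\sum_{k\ge1}c_k\,\chi\Big(y-y_k\big(1+(-1)^kv/4\big)\Big)$$

is convex and infinitely differentiable. It vanishes when $|v|\le2$ and $y\le0$. Take

$$\min\{-y+by^2+\Omega(v,y):\ \ y\le0,\ \ v-1\le0,\ \ -v-1\le0\}.$$

Then $S=[-1,1]\times\{0\}$. For $b=1$, we have case (ii) with $q=2$ and $\kappa\equiv4$. For $b=0$, we have case (iii). Replacing the constraint $y\le0$ by $\chi(y)\le0$ gives case (i).

In all three variants, Lemma 1 and (6) show that, for small $\beta$, the minimizers of $\Phi_\beta$ have $|v|<2$ and a common coordinate $y(\beta)>0$. This coordinate is continuous and tends to zero. Hence, for all large $k$, we have $y(\beta_k)=2y_k$ with $\beta_k\to0$.

At this height, the terms of $\Omega$ with $j<k$ have zero gradient, while the argument of the $k$th term is at least $y_k/2$. By the choice of $c_k$, we get $(-1)^k\partial_v\Omega<0$. Stationarity in $v$ then forces $(-1)^kv>1$.

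Thus both endpoints of $S$ are limit points of every choice of minimizers, and also of $\tilde x_\delta$. The unregularized methods therefore need not converge in case (i), in case (iii), or in case (ii) with more than one flattest solution.
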